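\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{L}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{The empirical process in Mallows distance for an arbitrary population, with an exact criterion for bootstrap consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine exactly when Efron's bootstrap estimates the law of the Mallows (Wasserstein) distance $d_r$ between an empirical distribution on the line and its population. The population may be discrete, singular or absolutely continuous, and the distance need have neither a limit law nor a polynomial rate. The criterion is an explicit condition of Lindeberg type. When it fails, no estimator is consistent for both the population and its slight Winsorisations. For $r=1$ the condition describes the domain of attraction of the normal law. For $r=2$ it holds for every bounded population and for the normal, exponential and log-normal laws, but for no Pareto law. The proof rests on a Gaussian approximation of Berry--Esseen type that is valid for every population with a finite $r$th moment.
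\end{abstract}

\section{Introduction and main results}

A confidence ball around an empirical distribution requires the law of its distance from the population. For the Kolmogorov distance, this law is the same for all continuous populations. For the Mallows, or Wasserstein, distance, even the order of magnitude depends on the unknown population. Bobkov and Ledoux (2019) and del Barrio et al.\ (2025) survey what is known.

\begin{definition}
Fix $r\ge1$, and write $\mathcal F_r$ for the distribution functions with a finite $r$th absolute moment. With $F^{-1}(p)=\inf\{x:F(x)\ge p\}$, the Mallows distance on $\mathcal F_r$ is given by
\[
d_r^r(F,G)=\int_0^1|F^{-1}(p)-G^{-1}(p)|^r\,dp .
\]
\end{definition}

Let $X_1,\dots,X_n$ be a sample from a nondegenerate $F\in\mathcal F_r$, with empirical distribution function $\hat F_n$. Let $\hat F_n^*$ be the empirical distribution function of $n$ independent draws from $\hat F_n$, and put
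\[
T_n=n\,d_r^r(\hat F_n,F),\qquad T_n^*=n\,d_r^r(\hat F_n^*,\hat F_n).
\]
We write $J_n(F)$ for the distribution function of $T_n$. Its bootstrap estimator $J_n(\hat F_n)$ is the conditional distribution function of $T_n^*$.

Samworth and Johnson (2004) showed that $d_r(\hat F_n,F)$ has order $n^{-1/(2r)}$ for finitely supported $F$, in contrast with $n^{-1/2}$ for regular densities, and they related the tail conditions involved to the hazard function. Limit theory has largely treated these two kinds of population separately. For regular densities, see Cs\"org\H{o} and Horv\'ath (1993), del Barrio, Gin\'e and Utzet (2005), Samworth and Johnson (2005) and Berthet and Fort (2019). For finite and countable supports, see Sommerfeld and Munk (2018) and Tameling, Sommerfeld and Munk (2019). The case $r=1$, where no density is needed, was treated by del Barrio, Gin\'e and Matr\'an (1999). Bobkov and Ledoux (2019) bound the moments for general $F$ and $r$.

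The bootstrap results that we know of for this problem rest on weak convergence of an underlying process. For $r=1$, consistency follows from Gin\'e and Zinn (1990) when $\int\{F(1-F)\}^{1/2}<\infty$. Beare and Kaji (2026) characterise weak convergence of the quantile process in $L^1$, and show that the bootstrap is then valid. The inconsistency found by Sommerfeld and Munk (2018) concerns the resampling of a difference of two distances, which is a different statistic from $T_n^*$.

Here we give one condition that settles the question for every $r$ and every $F$. Write $\xi_p=F^{-1}(p)$, take $n\ge16$, and set
\[
m=\lceil n^{1/2}\rceil,\qquad p_k=\sin^2\frac{\pi k}{2m},\qquad
\Delta_k=\xi_{p_{k+1}}-\xi_{p_k}\quad(1\le k\le m-2).
\]
The mesh of this grid is of the order of the local standard deviation of $\hat F_n$. Define
\begin{align*}
\sigma_n^2&=n\sum_{k,l=1}^{m-2}(p_{k\wedge l}-p_kp_l)\,\Delta_k^r\Delta_l^r,\\
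e_n(b)&=n\int_0^{b/n}\bigl\{(\xi_{b/n}-\xi_p)^r+(\xi_{1-p}-\xi_{1-b/n})^r\bigr\}\,dp\qquad(0<b<n/2).
\end{align*}
The first quantity will measure the Gaussian fluctuations of $T_n$, and the second is the cost of the extreme tails. We allow $F$ to depend on $n$ unless it is called fixed, so our statements also describe uniformity over classes of populations.

\begin{condition}\label{L}
For every $b>0$, we have $e_n(b)=o(\sigma_n)$ as $n\to\infty$.
\end{condition}

Our results are as follows.
\begin{enumerate}
\item Theorem~\ref{thm:gauss} bounds the Kolmogorov distance from both $J_n(F)$ and $J_n(\hat F_n)$ to the law of an explicit functional of the Brownian bridge. It holds for all $F\in\mathcal F_r$, with a constant depending only on $r$. When this bound tends to zero, Theorem~\ref{thm:normal} says exactly when $T_n$ is asymptotically normal.
\item Section~\ref{sec:tail} shows that the bound tends to zero precisely under Condition~\ref{L}. For fixed $F$ and $r=1$, this means that $F$ is in the domain of attraction of the normal law. For regular tails with extreme value index $\gamma$, it means that $\gamma\le1/r-1/2$. The condition holds for every bounded population if $r\le2$, and for every lattice population with $2r$ moments.
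\item The main result, Theorem~\ref{thm:boot}, is that \emph{the bootstrap is consistent if and only if Condition~\ref{L} holds}. When it fails, no estimator is consistent for both $F$ and its Winsorisations at levels of order $1/n$. This is the counterpart for the Mallows distance of the characterisation of Gin\'e and Zinn (1989) for the sample mean.
\end{enumerate}

\section{Gaussian approximation and limiting distributions for $d_r(\hat F_n,F)$}

Unless stated otherwise, the positive constants $C$ and $c$, and those implicit in $\asymp$, depend only on $r$. We begin with two known facts.

Let $M$ be the measure $r(r-1)(y-x)^{r-2}\,dx\,dy$ on $\{x<y\}$ if $r>1$. If $r=1$, let it be the image of Lebesgue measure under $x\mapsto(x,x)$. In both cases
\begin{equation}\label{eq:M}
M\{(x,y):a\le x\le y<b\}=(b-a)^r\qquad(a\le b).
\end{equation}
Since $F^{-1}(p)\le x$ if and only if $p\le F(x)$, Tonelli's theorem gives the following formula; compare Section~2 of Bobkov and Ledoux (2019).

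\begin{lemma}\label{lem:rep}
For $F,G\in\mathcal F_r$,
\[
d_r^r(F,G)=\int\bigl[\{G(x)-F(y)\}_++\{F(x)-G(y)\}_+\bigr]\,dM(x,y).
\]
\end{lemma}

\begin{lemma}[Mason and van Zwet, 1987]\label{lem:mvz}
The empirical distribution function $G_n$ of $n$ independent $U(0,1)$ variables can be coupled with a Brownian bridge $B$ so that, for $1\le d\le n$ and $t\ge0$,
\[
\pr\Bigl(\sup_{p\le d/n}\bigl|n\{G_n(p)-p\}-n^{1/2}B(p)\bigr|>C\log d+t\Bigr)\le Ce^{-ct},
\]
and the same bound holds for the supremum over $p\ge1-d/n$.
\end{lemma}

For a function $Z$ and a gap $g=g(x,y)\ge0$, write
\[
K(Z,g)=\{Z(x)-g\}_++\{-Z(y)-g\}_+ .
\]
From now on $g=n\{F(y)-F(x)\}$, so that $T_n=\int K(n(\hat F_n-F),g)\,dM$ by Lemma~\ref{lem:rep}. Its Gaussian counterpart is
\[
\Gamma_n=\int_{\mathcal C}K(n^{1/2}B\circ F,g)\,dM,\qquad
\mathcal C=\{(x,y):\xi_{p_1}\le x\le y<\xi_{1-p_1}\},
\]
and we denote the distribution function of $\Gamma_n$ by $\Lambda_n$. If $F$ has finitely many support points $x_1<x_2<\cdots$, then \eqref{eq:M} shows that
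\[
n^{-1/2}\Gamma_n\to\sum_j|B(F(x_j))|(x_{j+1}-x_j)^r,
\]
which is the limit found by Samworth and Johnson (2004).

Put $v(p)=\{np(1-p)\}^{1/2}$ and $v_k=v(p_k)$, and define
\[
R_n=e_n(3)+\sum_{k=1}^{m-2}v_k^{1/2}\Delta_k^r,\qquad \lambda_n=R_n/\sigma_n\in(0,\infty].
\]

\begin{theorem}\label{thm:gauss}
For every $n\ge16$ and every nondegenerate $F\in\mathcal F_r$,
\[
\|J_n(F)-\Lambda_n\|_\infty+\E\|J_n(\hat F_n)-\Lambda_n\|_\infty\le C\lambda_n^{1/(8r+6)} .
\]
\end{theorem}

We do not claim that the exponent is sharp. The proof, given after Proposition~\ref{prop:anti}, combines a coupling with an anti-concentration inequality. Chernozhukov, Chetverikov and Kato (2014) used this strategy for suprema of empirical processes.

Let $u(p)=\frac12\log\{p/(1-p)\}$ and $u_k=u(p_k)$. Elementary properties of the sine give $1\le np_1\le3$ and, for $1\le k\le m-2$,
\begin{equation}\label{eq:grid}
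\begin{gathered}
p_{k+1}\le4p_k,\qquad 1-p_k\le4(1-p_{k+1}),\qquad e^{u_k}\asymp k/(m-k),\\
1\le v_k\asymp\min(k,m-k)\asymp n(p_{k+1}-p_k).
\end{gathered}
\end{equation}
In particular, $v(p)\asymp v_k$ and $|u(p)-u_k|\le C$ on the \emph{cell} $[p_k,p_{k+1}]$. Let $I_k=\{x:p_k\le F(x)<p_{k+1}\}$ for $0\le k\le m-2$, and $I_{m-1}=\{x:F(x)\ge p_{m-1}\}$. For $1\le k\le m-2$, the interval $I_k$ has length $\Delta_k$. Finally, let $\tau(p)=(2m/\pi)\arcsin p^{1/2}$, so that $\tau(p_k)=k$.

\begin{lemma}\label{lem:grid}
(a) For $s,t\in(0,1)$, we have $|\tau(t)-\tau(s)|\le n|t-s|/v(s)$. If $N\sim\mathrm{Bin}(n,s)$, then $\pr\{|\tau(N/n)-\tau(s)|\ge z\}\le2e^{-z^2}$ for $z\ge0$.

(b) Let $\phi_k=v_k^\alpha f(u_k)$, where $0\le\alpha\le1$ and $\log f$ is $1$-Lipschitz. For $c_0>0$,
\[
\sum_{1\le k\le l\le m-2}(\phi_k+\phi_l)e^{-c_0(l-k)^2}M(I_k\times I_l)\le C(r,c_0)\sum_{k=1}^{m-2}\phi_k\Delta_k^r .
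\]
\end{lemma}

\begin{proof}
(a) Let $\vartheta=\arcsin t^{1/2}-\arcsin s^{1/2}$, and let $\mathrm{kl}(t,s)$ be the Kullback--Leibler divergence between Bernoulli laws. Their Hellinger affinity is $\cos\vartheta$, so
\[
\vartheta^2\le-2\log\cos\vartheta\le\mathrm{kl}(t,s)\le\frac{(t-s)^2}{s(1-s)} .
\]
As $4m^2/\pi^2\le n$, the first claim follows, and Chernoff's bound gives the second.

(b) By \eqref{eq:M},
\[
M(I_k\times I_l)\le(\Delta_k+\dots+\Delta_l)^r\le(l-k+1)^{r-1}\sum_{i=k}^l\Delta_i^r.
\]
By \eqref{eq:grid}, $\phi_k+\phi_l\le C(1+l-k)^3\phi_i$ whenever $k\le i\le l$. For given $i$ and $d$, at most $d+1$ such pairs have $l-k=d$. Summing over $d$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:couple}
For every $F\in\mathcal F_r$,
\[
d_1\bigl(J_n(F),\Lambda_n\bigr)+\E\,d_1\bigl(J_n(\hat F_n),J_n(F)\bigr)\le CR_n .
\]
\end{proposition}

\begin{proof}
Take uniform variables $U_1,\dots,U_n$ and a bridge $B$ as in Lemma~\ref{lem:mvz}, independent of the data. In the manner of Bickel and Freedman (1981), we couple the resample $X_i^*=\hat F_n^{-1}(U_i)$ with a new sample $X_i'=F^{-1}(U_i)$. Their empirical distribution functions are $\hat F_n^*=G_n\circ\hat F_n$ and $\hat F_n'=G_n\circ F$. Put
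\[
Z^*=n(\hat F_n^*-\hat F_n),\qquad Z'=n(\hat F_n'-F),\qquad \hat g=n\{\hat F_n(y)-\hat F_n(x)\},
\]
and let $K^*=K(Z^*,\hat g)$, $K'=K(Z',g)$ and $K^B=K(n^{1/2}B\circ F,g)\I_{\mathcal C}$. Given the data, the integrals of these three kernels against $M$ have distribution functions $J_n(\hat F_n)$, $J_n(F)$ and $\Lambda_n$. It therefore suffices to show that
\[
\int\bigl(\E|K^*-K'|+\E|K'-K^B|\bigr)\,dM\le CR_n.
\]

\textbf{(a) Localisation.} For $(x,y)\in I_k\times I_l$ with $x\le y$, we claim that
\begin{equation}\label{eq:loc}
\pr(K^*>0\mid X_1)+\pr(K'>0\mid X_1')+\pr(K^B>0)\le Ce^{-c(l-k)^2}.
\end{equation}
Note that $\tau(F(y))-\tau(F(x))\ge l-k-1$. If $K^*>0$, then $\hat F_n^*(x)>\hat F_n(y)$ or $\hat F_n(x)>\hat F_n^*(y)$. Hence one of $|\tau(\hat F_n)-\tau(F)|$ and $|\tau(\hat F_n^*)-\tau(\hat F_n)|$ is at least $(l-k-1)/3$ at $x$ or at $y$, and Lemma~\ref{lem:grid}(a) applies. Conditioning on $X_1$ affects only the constants, because changing one observation changes $\tau(\hat F_n)$ by at most $\tau(1/n)\le1$. The same reasoning covers $K'$. For $K^B$, use the Gaussian tail bound and the inequality
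\begin{equation}\label{eq:z}
\min\{g/v(F(x)),\,g/v(F(y))\}\ge l-k-1,
\end{equation}
which also follows from Lemma~\ref{lem:grid}(a).

\textbf{(b) Pairs in $\mathcal C$.} Here $1\le k\le l\le m-2$. Given the data, $Z^*(x)-Z'(x)$ is, up to sign, a centred binomial variable with variance at most $n|\hat F_n(x)-F(x)|$. Thus
\[
\E\{Z^*(x)-Z'(x)\}^2\le v(F(x))\le Cv_k.
\]
Lemma~\ref{lem:mvz} gives $\E\{Z'(x)-n^{1/2}B(F(x))\}^2\le C\log^2(1+v_k)\le Cv_k$. The same bounds hold at $y$ with $v_l$ in place of $v_k$. Also $\E(\hat g-g)^2\le g\le C(1+l-k)^2v_k$. Since $K$ is Lipschitz,
\[
\|K^*-K'\|_2+\|K'-K^B\|_2\le C(1+l-k)v_k^{1/2}.
\]
By Cauchy--Schwarz and \eqref{eq:loc}, the corresponding $L^1$ norms are at most $Cv_k^{1/2}e^{-c(l-k)^2}$. Lemma~\ref{lem:grid}(b) now bounds the integral over $\mathcal C$ by $CR_n$.

\textbf{(c) Pairs outside $\mathcal C$.} Here $K^B=0$, and $s=\min\{F(x),1-F(y)\}$ satisfies $s\le p_1\le3/n$. We claim that
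\begin{equation}\label{eq:outer}
\E K^*+\E K'\le Cns\,e^{-c(l-k)^2}.
\end{equation}
Suppose that $s=F(x)$, the other case being symmetric. We have $K^*\le n\hat F_n^*(x)+n\hat F_n(x)$. This vanishes unless some $X_i\le x$, so $\E K^*\le ns\,\E(K^*\mid X_1\le x)$. It also has bounded second moment given $X_1\le x$, so Cauchy--Schwarz and \eqref{eq:loc} give the bound for $K^*$. Similarly $K'\le\{n\hat F_n'(x)+ns\}\I_{\{K'>0\}}$, whence
\[
\E K'\le ns\{\pr(K'>0\mid X_1'\le x)+\pr(K'>0)\}.
\]
This proves \eqref{eq:outer}.

Now write $s=\int_0^{p_1}\I\{\xi_p\le x,\ y<\xi_{1-p}\}\,dp$. For fixed $p$, the part of $I_k\times I_l$ on which the indicator equals one has $M$-measure at most $(\Delta_k+\dots+\Delta_l)^r$, provided that we set $\Delta_0=\xi_{p_1}-\xi_p$ and $\Delta_{m-1}=\xi_{1-p}-\xi_{1-p_1}$. Summing as in Lemma~\ref{lem:grid}(b), we bound the integral of \eqref{eq:outer} by
\[
Cn\int_0^{p_1}\sum_{i=0}^{m-1}\Delta_i^r\,dp\le C\Bigl\{e_n(3)+3\sum_{i=1}^{m-2}\Delta_i^r\Bigr\}\le CR_n .\qedhere
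\]
\end{proof}

To study $\Gamma_n$, assume $\sigma_n>0$ and define $Y(u(p))=B(p)/\{p(1-p)\}^{1/2}$. This is the stationary Ornstein--Uhlenbeck process with covariance $e^{-|u-u'|}$. We may write
\begin{equation}\label{eq:ou}
\Gamma_n=\Gamma(Y)=\int\{\omega Y(u)-z\}_+\,d\mu(\omega,u,z).
\end{equation}
Here $\mu$ is the sum of two finite measures: the image of $v(F(x))\I_{\mathcal C}\,dM$ under $(x,y)\mapsto(1,u(F(x)),g/v(F(x)))$, and the image of $v(F(y))\I_{\mathcal C}\,dM$ under $(x,y)\mapsto(-1,u(F(y)),g/v(F(y)))$. The functional $\Gamma$ is convex, however irregular $F$ may be.

Let $w$ be the measure with mass $v_k\Delta_k^r$ at $u_k$, for $1\le k\le m-2$, and let $W_j=w([j,j+1))$ for $j\in\mathbb Z$. Then
\begin{equation}\label{eq:sigma}
\sigma_n^2=\var\int Y\,dw=\iint e^{-|u-u'|}\,dw(u)\,dw(u')\asymp\sum_jW_j^2 .
\end{equation}
By \eqref{eq:z} and Lemma~\ref{lem:grid}(b), whenever $\log f$ is $1$-Lipschitz,
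\begin{equation}\label{eq:dom}
\int f(u)e^{-z^2/8}\,d\mu\le C\int f\,dw .
\end{equation}
One such function is
\[
\kappa(u)=\sigma_n^{-1}\int e^{-|u-u'|}\,dw(u')=\cov(Y(u),\zeta),
\]
where $\zeta=\sigma_n^{-1}\int Y\,dw$ is standard normal. It satisfies $0<\kappa\le1$ and $\int\kappa\,dw=\sigma_n$.

\begin{proposition}\label{prop:anti}
We have $\var\Gamma_n\asymp\sigma_n^2$ and, for all $t\in\mathbb R$ and $\epsilon>0$,
\[
\pr(t\le\Gamma_n\le t+\epsilon\sigma_n)\le C\epsilon^{1/(8r+5)} .
\]
\end{proposition}

\begin{proof}
The maximal correlation of $Y(u)$ and $Y(u')$ is $e^{-|u-u'|}$, and $\E\{Y(u)-z\}_+^2\le e^{-z^2/2}$. Applying \eqref{eq:dom} twice therefore gives $\var\Gamma_n\le C\sigma_n^2$. The reverse bound follows from the second assertion and Chebyshev's inequality.

For the second assertion, we move $Y$ in a direction that increases $\Gamma$ quickly but changes the law of $Y$ slowly. This is a quantitative use of the superstructure method of Davydov, Lifshits and Smorodina (1998). Our direction is a smoothed version of $\kappa Y$. Fix $\eta\in(0,1)$.

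\textbf{(a) A lower bound.} Let $S=\int\kappa(u)\{\omega Y(u)-z\}_+\,d\mu$. We claim that, for some $c_1=c_1(r)>0$,
\begin{equation}\label{eq:small}
\pr(S<2c_1\eta^r\sigma_n)\le C\eta^{1/2}.
\end{equation}
Divide $[p_k,p_{k+1})$ into $N=\lceil1/\eta\rceil$ equal half-open intervals. Let $\mathcal P_k$ consist of the pairs $x\le y$ for which $F(x)$ and $F(y)$ lie in the same one. By \eqref{eq:M} and convexity, $M(\mathcal P_k)\ge N^{1-r}\Delta_k^r$. Hence the measure $\nu=\sum_k\kappa(u_k)v_kM|_{\mathcal P_k}$ has total mass at least $N^{1-r}\sigma_n$.

A pair in $\mathcal P_k$ produces two points $(1,u,z)$ and $(-1,u',z')$, and \eqref{eq:grid} shows that $z$, $z'$ and $|u-u'|$ are at most $C\eta$. Call the pair bad if $Y(u)<z+\eta$ and $-Y(u')<z'+\eta$. This has probability at most
\[
C\eta+\pr\{Y(u)<0<Y(u')\}=C\eta+\frac{\arccos e^{-|u-u'|}}{2\pi}\le C\eta^{1/2}.
\]
By Markov's inequality, with probability at least $1-C\eta^{1/2}$ the bad pairs carry at most half the mass of $\nu$. The other pairs then give $S\ge c\eta N^{1-r}\sigma_n$, which proves \eqref{eq:small}.

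\textbf{(b) The perturbation.} Let $\delta=\eta^{2r+1}$, and let $\mathbf Y=(Y(i\delta))_i$, where $i$ runs over a finite range of integers large enough to cover all values of $u$ in \eqref{eq:ou}. The covariance matrix $\Sigma=(e^{-\delta|i-j|})$ has its eigenvalues between $\tanh(\delta/2)$ and $\coth(\delta/2)$, the extreme values of its Toeplitz symbol. Put $\mathbf k=(\kappa(i\delta))_i$ and $A=\operatorname{diag}(\mathbf k)$. Since $|\mathbf k|^2=\cov(\mathbf k^\top\mathbf Y,\zeta)\le\|\Sigma\|^{1/2}|\mathbf k|$, we have $\tr A^2\le C/\delta$.

Let $\Pi$ be the linear map for which $\Pi\mathbf Y(u)=\E\{Y(u)\mid\mathbf Y\}$. By the Markov property, it combines the two neighbouring coordinates, with coefficients in $[0,1]$. Also $\|\Pi\mathbf Y(u)-Y(u)\|_2\le C\delta^{1/2}$. As $\log\kappa$ is $1$-Lipschitz, the process $L=\Pi A\mathbf Y$ satisfies
\begin{equation}\label{eq:Lapprox}
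\|L(u)-\kappa(u)Y(u)\|_2\le C\delta^{1/2}\kappa(u).
\end{equation}
For $\theta\ge0$, the Kullback--Leibler divergence of the law of $(I+\theta A)\mathbf Y$ from that of $\mathbf Y$ is
\[
\tfrac12\theta^2\tr(\Sigma^{-1}A\Sigma A)+\theta\tr A-\log\det(I+\theta A)\le C\theta^2\delta^{-3}.
\]
Now $Y+\theta L=\Pi(I+\theta A)\mathbf Y+(Y-\Pi\mathbf Y)$, and the last term is independent of $\mathbf Y$. By Pinsker's inequality, the laws of $Y+\theta L$ and $Y$ are within $C\theta\delta^{-3/2}$ in total variation.

\textbf{(c) Conclusion.} The function $\psi(\theta)=\Gamma(Y+\theta L)$ is convex. As $z\ge0$,
\[
\psi'(0+)\ge\int\I_{\{\omega Y(u)>z\}}\,\omega L(u)\,d\mu\ge S-\int\I_{\{\omega Y(u)>z\}}|L(u)-\kappa(u)Y(u)|\,d\mu .
\]
By Cauchy--Schwarz, \eqref{eq:Lapprox} and \eqref{eq:dom}, the last integral has mean at most $C\delta^{1/2}\sigma_n=C\eta^{r+1/2}\sigma_n$. Together with \eqref{eq:small}, this shows that $\psi'(0+)\ge c_1\eta^r\sigma_n$ outside an event of probability $C\eta^{1/2}$. When this inequality holds, the set of $\theta\ge0$ with $\psi(\theta)\in[t,t+\epsilon\sigma_n]$ has length at most $\epsilon/(c_1\eta^r)$. Averaging over $\theta\in[0,\theta_0]$ and using (b), we obtain
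\[
\pr(t\le\Gamma_n\le t+\epsilon\sigma_n)\le C\Bigl(\theta_0\delta^{-3/2}+\eta^{1/2}+\frac{\epsilon}{\theta_0\eta^r}\Bigr).
\]
We may assume $\epsilon<1$. Take $\theta_0=\eta^{3r+2}$ and $\eta=\epsilon^{2/(8r+5)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We may assume $\lambda_n<1$. For any $H\in\mathcal F_1$, the quantile coupling, Markov's inequality and Proposition~\ref{prop:anti} give
\[
\|H-\Lambda_n\|_\infty\le\frac{d_1(H,\Lambda_n)}{\epsilon\sigma_n}+C\epsilon^{1/(8r+5)}.
\]
Apply this to $J_n(F)$ and $J_n(\hat F_n)$ with $\epsilon=\lambda_n^{(8r+5)/(8r+6)}$, and use Proposition~\ref{prop:couple}.
\end{proof}

Convexity also decides when the limit is normal. We call $T_n$ asymptotically normal if it converges in distribution to $N(0,1)$ after some centring and scaling.

\begin{theorem}\label{thm:normal}
Suppose that $\lambda_n\to0$. Then $T_n$ is asymptotically normal if and only if $\max_jW_j=o(\sigma_n)$.
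\end{theorem}

\begin{proof}
By Theorem~\ref{thm:gauss}, we may work with $\Gamma_n$. Put
\[
S_j=\int e^{-|u-j|}\{\omega Y(u)-z\}_+\,d\mu .
\]
Minkowski's inequality and \eqref{eq:dom} give $\|S_j\|_4\le C\sum_ie^{-|i-j|}W_i\le C\sigma_n$.

\textbf{(a) Sufficiency.} Let $\Gamma_{n,j}$ be the part of \eqref{eq:ou} with $u\in[j,j+1)$, so that $0\le\Gamma_{n,j}\le eS_j$. By Young's inequality and \eqref{eq:sigma},
\[
\sum_j\E\Gamma_{n,j}^2\le C\sigma_n^2\le C\var\Gamma_n,\qquad
\sum_j\E\Gamma_{n,j}^4\le C\sigma_n^2\max_jW_j^2=o(\sigma_n^4).
\]
The maximal correlation between past and future terms at lag $k$ satisfies $\rho(k)\le e^{1-k}$. Utev (1990) proved the central limit theorem for centred triangular arrays that satisfy Lindeberg's condition and $\sum_k\rho(2^k)<\infty$, and in which the sum of the variances is at most a constant times the variance of the sum. His theorem applies here.

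\textbf{(b) Necessity.} Suppose that $\Gamma_n$ is asymptotically normal, but that $W_j\ge\epsilon\sigma_n$ along a subsequence, for some $j=j_n$. With $\varphi$ the standard normal density,
\[
\cov(S_j,Y(j)^2)=\int e^{-3|u-j|}\varphi(z)\,d\mu\ge cW_j ,
\]
as we see by retaining only the pairs in the sets $I_k\times I_k$, on which $z\le C$. Thus $\var S_j\ge c\epsilon^2\sigma_n^2$. Along a further subsequence, $\sigma_n^{-1}(\Gamma_n-\E\Gamma_n,S_j)$ converges in distribution to a pair $(N,S_\infty)$. By Proposition~\ref{prop:anti} and convergence of types, $N$ is normal. Moreover $S_\infty\ge0$, and the fourth moment bound gives $0<\var S_\infty<\infty$.

By the inequality of Ehrhard (1983), the $\Phi(t)$-quantile of a continuous convex functional of a Gaussian process is convex in $t$, where $\Phi$ is the standard normal distribution function. For $0\le\theta\le1$, the functional $\Gamma_n-\theta S_j$ is convex. Passing to the limit, the $\Phi(t)$-quantile $q_\theta(t)$ of $N-\theta S_\infty$ is convex on $\mathbb R$. It is bounded above by the affine function $q_0$, so $q_\theta-q_0$ is constant. Hence $\var(N-\theta S_\infty)$ does not depend on $\theta\in[0,1]$, which contradicts $\var S_\infty>0$.
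\end{proof}

\section{The tail condition and the hazard function}\label{sec:tail}

We now connect $\lambda_n$ with Condition~\ref{L}, and identify populations that satisfy it. For $0<a<b<n/2$, put
\[
D_n(a,b)=(\xi_{b/n}-\xi_{a/n})^r+(\xi_{1-a/n}-\xi_{1-b/n})^r .
\]
The function $e_n$ is nondecreasing, and its definition gives
\begin{equation}\label{eq:De}
aD_n(a,b)\le e_n(b)\le2^{r-1}\{e_n(a)+bD_n(a,b)\}.
\end{equation}
For $p<1/2$, the \emph{Winsorisation} $F^{[p]}$ is the distribution function of $\min\{\max(X_1,\xi_p),\xi_{1-p}\}$.

\begin{lemma}\label{lem:R}
If $F\in\mathcal F_r$, $V\ge1$ and $n>16V^2$, then
\[
R_n\le2V^{1/2}e_n(8V^2)+CV^{-1/2}\sigma_n .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:grid}, the cells with $v_k<V$ lie in $[1/n,8V^2/n]$ or in its reflection about $1/2$. The sum of their $\Delta_k^r$ is therefore at most $D_n(1,8V^2)\le e_n(8V^2)$.

If $v_k,v_l\ge V$ and $p_k,p_l$ lie on the same side of $1/2$, then $n(p_{k\wedge l}-p_kp_l)\ge V^2/2$. Hence $\sum_{k:v_k\ge V}\Delta_k^r\le C\sigma_n/V$. Applying this with $V,2V,4V,\dots$ gives $\sum_{k:v_k\ge V}v_k^{1/2}\Delta_k^r\le CV^{-1/2}\sigma_n$.
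\end{proof}

\begin{proposition}\label{prop:equiv}
Condition~\ref{L} holds if and only if $\lambda_n\to0$. For fixed $F$, it holds if and only if $e_n(1)=o(\sigma_n)$.
\end{proposition}

\begin{proof}
Condition~\ref{L} implies $\lambda_n\to0$ by Lemma~\ref{lem:R}. Conversely, for $b>3$ the interval $[3/n,b/n]$ and its reflection are covered by a bounded number of cells. Thus $D_n(3,b)\le C_bR_n$, and \eqref{eq:De} gives $e_n(b)\le C_bR_n$.

Now fix $F$ and $b>1$, and let $n'=\lfloor n/b\rfloor$. Since $e_n(b)\le(n/n')e_{n'}(1)$, it is enough to show that $\sigma_{n'}\le C_b\sigma_n$. Each cell $j$ of the grid for $n'$ is covered by at most $C_b$ cells $k$ of the grid for $n$, and each of the latter is needed at most twice. Using primes for the coarser grid, we have $(\Delta_j')^r\le C_b\sum_k\Delta_k^r$, where the sum is over the covering cells. For these cells, $v_j'\le Cv_k$ and $|u_j'-u_k|\le C$. The claim now follows from the double integral in \eqref{eq:sigma}.
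\end{proof}

In the rest of this section $F$ is fixed, and constants may depend on it.

\begin{theorem}\label{thm:dan}
For $r=1$, Condition~\ref{L} holds if and only if $F$ is in the domain of attraction of the normal law.
\end{theorem}

\begin{proof}
Let $\tilde X_i$ be the observations Winsorised at level $p_1$. Hoeffding's covariance formula and \eqref{eq:grid} give
\[
n\var\tilde X_1=n\iint_{[\xi_{p_1},\xi_{1-p_1})^2}\{F(x\wedge y)-F(x)F(y)\}\,dx\,dy\asymp\sigma_n^2 .
\]
Moreover $n\E|X_1-\tilde X_1|\le e_n(3)\le R_n$, and the range of $\tilde X_1$ has length $\sum_k\Delta_k\le R_n$. If $R_n=o(\sigma_n)$, then Lindeberg's theorem shows that $\sum_i\tilde X_i$, and hence $\sum_iX_i$, is asymptotically normal.

Conversely, suppose that $A_n^{-1}\sum_i(X_i-\E X_1)$ converges to $N(0,1)$. The classical description of the domain of attraction (Feller, 1971, Section XVII.5) gives $n\E(|X_1|\I_{\{|X_1|>\epsilon A_n\}})=o(A_n)$ for each $\epsilon>0$. In particular, $|\xi_{3/n}|$ and $|\xi_{1-3/n}|$ are eventually at most $\epsilon A_n$, so $e_n(3)\le12\epsilon A_n+o(A_n)$. Thus $e_n(3)=o(A_n)$. For large $n$,
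\[
cA_n\le\E\Bigl|\sum_i(X_i-\E X_1)\Bigr|\le C\sigma_n+2e_n(3).
\]
Hence $e_n(3)=o(\sigma_n)$, and Proposition~\ref{prop:equiv} applies.
\end{proof}

The following sufficient conditions involve no smoothness.

\begin{proposition}\label{prop:suff}
Condition~\ref{L} holds in each of these cases:
\begin{enumerate}
\item[(a)] $r<2$ and $\E|X_1|^{2r/(2-r)}<\infty$;
\item[(b)] $r=2$ and $e_n(1)\to0$, which is so whenever $F$ has bounded support;
\item[(c)] the support of $F$ is not an interval, and $\E|X_1|^{2r}<\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $0<p<p'<1$ with $\xi_p<\xi_{p'}$. For large $n$ we have $\sigma_n\ge cn^{1/2}\sum\Delta_k^r$, where the sum is over the cells meeting $[p,p']$. By convexity, $\sigma_n\ge cn^{1/2}m^{1-r}\ge cn^{1-r/2}$, and (b) follows. In case (c) we can arrange that $F^{-1}$ jumps inside $(p,p')$, and then $\sigma_n\ge cn^{1/2}$. Finally, if $\E|X_1|^q<\infty$ with $q>r$, then $|\xi_p|+|\xi_{1-p}|=o(p^{-1/q})$ as $p\to0$. Hence $e_n(1)=o(n^{r/q})$, which gives (a) and (c).
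\end{proof}

Condition~1 of Samworth and Johnson (2004) asks that $n\int_0^{1/n}\{\hat F_n^{-1}(p)-\xi_p\}^2\,dp\to0$ in probability, and likewise in the upper tail. This integral is at least the lower-tail part of $e_n(1)$ whenever $\min_iX_i\ge\xi_{1/n}$, an event of probability at least $1/4$. Their condition alone therefore implies (b).

For $1<r\le2$, most bounded populations have no rate exponent at all. Indeed, $F\mapsto\E d_r^r(\hat F_n,F)$ is weakly continuous on the distributions on $[0,1]$. It is $O(n^{-r/2})$ on the dense set where $F^{-1}$ is Lipschitz, and of order $n^{-1/2}$ on the dense set of nondegenerate laws with finite support. By Baire's theorem, for a residual set of $F$ the ratio $\log\E d_r^r(\hat F_n,F)/\log n$ has lower limit at most $-r/2$ and upper limit at least $-1/2$. Proposition~\ref{prop:suff} covers all of these populations.

Suppose now that the support of $F$ is an interval, in whose interior $F$ has a positive continuous density $f$. Its two-sided hazard function is $h=f/\min(F,1-F)$.

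\begin{theorem}\label{thm:haz}
Suppose that $1/h(\xi_p)$ and $1/h(\xi_{1-p})$ are regularly varying as $p\to0$, with indices $-\gamma_-$ and $-\gamma_+$, and let $\gamma=\max(\gamma_-,\gamma_+)$. Then Condition~\ref{L} holds if and only if
\[
\gamma\le\frac1r-\frac12 .
\]
\end{theorem}

\begin{proof}
Put $H(p)=1/h(\xi_p)+1/h(\xi_{1-p})$ and $\ell(p)=p^{2-r}H(p)^{2r}$, so that $\ell$ is regularly varying with index $2-r-2r\gamma$. We have $d\xi_p/dp=1/\{\min(p,1-p)h(\xi_p)\}$. By \eqref{eq:grid}, it follows that $\Delta_k\asymp1/\{v_kh(\xi_{p_k})\}$ and $u_{k+1}-u_k\asymp1/v_k$. Thus
\[
v_k\Delta_k^r\asymp v_k^{2-r}h(\xi_{p_k})^{-r}(u_{k+1}-u_k).
\]
As a function of $u(p)$, the quantity $v(p)^{2-r}h(\xi_p)^{-r}$ changes by a bounded factor over intervals of bounded length. Hence \eqref{eq:sigma} gives
\begin{equation}\label{eq:smooth}
\sigma_n^2\asymp n^{2-r}\int_{1/n}^{1/2}\ell(p)\,\frac{dp}p .
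\end{equation}
By \eqref{eq:De}, $e_n(1)^2\ge\frac14D_n(\frac12,1)^2\ge cH(1/n)^{2r}=cn^{2-r}\ell(1/n)$. If $\gamma<1/r$, Potter's bounds give the reverse inequality $e_n(1)\le CH(1/n)^r$. By Karamata's theorem, the ratio of $\ell(1/n)$ to the integral in \eqref{eq:smooth} tends to zero exactly when the index of $\ell$ is nonnegative. Proposition~\ref{prop:equiv} completes the proof.
\end{proof}

The normal, exponential, Weibull and log-normal laws have $\gamma=0$, so they satisfy Condition~\ref{L} exactly when $r\le2$. Student and Pareto laws with tail index $\nu>r$ satisfy it exactly when $r\le2\nu/(\nu+2)$. For $r>2$, it fails even for beta laws with a sufficiently large parameter. When $r=2$, \eqref{eq:smooth} recovers the squared normalisation $\int h(x)^{-3}\,dx$, taken between the extreme quantiles, that Samworth and Johnson (2005) used in their Gaussian approximation for smooth densities.

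\section{Consistency of the bootstrap}

An estimator $\hat J_n$ is a distribution function computed from the sample. We call it consistent under $F$ if $\|\hat J_n-J_n(F)\|_\infty\to0$ in probability when the sample is drawn from $F$. This notion involves no normalisation, and is unchanged if $T_n$ is replaced by $d_r(\hat F_n,F)$.

\begin{theorem}\label{thm:boot}
Let $r\ge1$, and let $F\in\mathcal F_r$ be nondegenerate, possibly depending on $n$. The following are equivalent:
\begin{enumerate}
\item[(i)] Condition~\ref{L} holds;
\item[(ii)] the bootstrap estimator $J_n(\hat F_n)$ is consistent under $F$;
\item[(iii)] for every $b>0$, some estimator is consistent under both $F$ and $F^{[b/n]}$.
\end{enumerate}
\end{theorem}

The estimator in (iii) may be designed with knowledge of both populations. The alternative $F^{[b/n]}$ has lighter tails than $F$, so the obstruction is not the familiar one of a small mass hidden far away. In parametric models, a related link between bootstrap success and local regularity was found by Beran (1997).

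\begin{proof}
Throughout, a tilde refers to a Winsorised population.

\textbf{(a) Proof that (i) implies (ii) and (iii).} Statement (ii) follows from Proposition~\ref{prop:equiv} and Theorem~\ref{thm:gauss}. Winsorising at level $b/n$ does not increase differences of quantiles, so $\tilde R_n\le R_n$. It changes $\Delta_k$ only when $v_k\le C_b$, so \eqref{eq:sigma} and the triangle inequality give $\tilde\sigma_n\ge\sigma_n-C_bR_n$. Hence $\tilde\lambda_n\to0$, and the bootstrap itself serves in (iii).

\textbf{(b) Preliminaries for the converses.} Put $s_n=\sigma_n+R_n>0$. By Lemma~\ref{lem:R}, it suffices to prove that
\begin{equation}\label{eq:goal}
e_n(b)=o(s_n)\quad\text{for every }b>0,
\end{equation}
since this gives $R_n=o(s_n)$, and hence $\lambda_n\to0$.

By \emph{standardising} a variable, we mean subtracting $\E\Gamma_n$ and dividing by $s_n$, both computed for $F$. Note that $\Gamma_n=0$ if $\sigma_n=0$. Propositions~\ref{prop:couple} and~\ref{prop:anti} show that the standardised $T_n$ is tight. Arguing along subsequences, we may assume that it converges to a law $\mathcal L$. We use the following comparison principle.

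\begin{quote}
$(*)$ If $V_n\le V_n'$, and both converge to $\mathcal L$ after standardising, then $V_n'-V_n=o_p(s_n)$.
\end{quote}

To see this, note that the difference of the arctangents of the standardised variables is nonnegative and has mean tending to zero, and then use tightness.

We also need to compare $F$ with $F^{[b/n]}$. Construct a sample from the latter by Winsorising $X_1,\dots,X_n$, and let $\tilde T_n$ be its statistic. The event $E_n$ that the two samples coincide has probability at least $(1-2b/n)^n$. We have
\begin{equation}\label{eq:wins}
T_n\ge\tilde T_n+e_n(b)\I_{E_n}.
\end{equation}
Indeed, $T_n\ge\tilde T_n$ because Winsorising is a monotone contraction. On $E_n$, for $p<b/n$,
\[
\{\hat F_n^{-1}(p)-\xi_p\}^r\ge\{\hat F_n^{-1}(p)-\xi_{b/n}\}^r+(\xi_{b/n}-\xi_p)^r,
\]
and similarly in the upper tail. Integrating gives \eqref{eq:wins}.

\textbf{(c) Proof that (iii) implies (i).} The estimator takes the same value for the two samples on $E_n$, whose probability is bounded away from zero. Therefore $\|J_n(F)-J_n(F^{[b/n]})\|_\infty\to0$, and the standardised $\tilde T_n$ also converges to $\mathcal L$. Now $(*)$ and \eqref{eq:wins} give \eqref{eq:goal}.

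\textbf{(d) Proof that (ii) implies (i).} We first treat the extremes that appear in the sample, and show that
\begin{equation}\label{eq:visible}
D_n(a,b)=o(s_n)\qquad(0<a<b).
\end{equation}
Generate the ordered sample by applying $F^{-1}$ to uniform order statistics $U_{(1)}\le\dots\le U_{(n)}$. Form a second ordered sample from $F$ by replacing $U_{(1)}$ with a conditionally independent copy $U_{(1)}'$, given the other order statistics. Both copies are conditionally uniform on $(0,U_{(2)})$, and $nU_{(2)}$ has a gamma limit. Hence the probability of the event $\{U_{(1)}'\le a/n,\ U_{(1)}\ge b/n\}$ is bounded away from zero.

By (ii), we can therefore choose deterministic data sets $x_1\le x_2\le\dots\le x_n$ and $x_1'\le x_2\le\dots\le x_n$, depending on $n$, such that
\[
x_1-x_1'\ge\xi_{b/n}-\xi_{a/n}
\]
and both bootstrap distributions are within $o(1)$ of $J_n(F)$ in the supremum norm.

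Resample the two data sets with the same indices, arranged as $j_1\le\dots\le j_n$. For the first data set,
\[
T_n^*=\sum_{i=1}^n|x_{j_i}-x_i|^r .
\]
Lowering $x_1$ to $x_1'$ decreases none of these terms. If $j_1>1$, it increases the first term by at least $(x_1-x_1')^r$, and this event has probability $(1-1/n)^n\ge1/4$. By $(*)$, we conclude that $(\xi_{b/n}-\xi_{a/n})^r=o(s_n)$. The same argument with the largest observation completes the proof of \eqref{eq:visible}.

It remains to treat the tails beyond the range of the sample. By \eqref{eq:visible}, we can choose $a_n\to0$ so slowly that $D_n(a_n,b)=o(s_n)$ for every $b$. Let $\tilde F=F^{[a_n/n]}$. For large $n$ it has the same $\Delta_k$ and $\sigma_n$ as $F$, and
\[
\tilde e_n(b)\le bD_n(a_n,b)=o(s_n).
\]
Thus $\tilde R_n=o(s_n)$ by Lemma~\ref{lem:R}. The samples from $F$ and $\tilde F$ coincide with probability tending to one. Applying Proposition~\ref{prop:couple} to $\tilde F$, we obtain
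\[
d_1\bigl(J_n(\hat F_n),J_n(\tilde F)\bigr)=o_p(s_n).
\]
Together with (ii), this shows that the standardised $\tilde T_n$ converges to $\mathcal L$. By $(*)$ and \eqref{eq:wins}, with $a_n$ in place of $b$, we have $e_n(a_n)=o(s_n)$. The second inequality in \eqref{eq:De} now gives \eqref{eq:goal}.
\end{proof}

Theorems~\ref{thm:dan} and~\ref{thm:boot} show that, for $r=1$, the bootstrap works for exactly those fixed populations that are in the domain of attraction of the normal law. These include laws of infinite variance, for which $n^{1/2}d_1(\hat F_n,F)$ is not tight. Our last result gives confidence balls that require no knowledge of the rate of convergence, or of whether there is one.

\begin{corollary}
Fix $\alpha\in(0,1)$, and let $\hat\rho_n$ be the conditional $(1-\alpha)$-quantile of $d_r(\hat F_n^*,\hat F_n)$. Under Condition~\ref{L},
\[
\pr\{d_r(\hat F_n,F)\le\hat\rho_n\}\to1-\alpha .
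\]
\end{corollary}

\begin{proof}
For small $\epsilon>0$, Theorem~\ref{thm:gauss} shows that, with probability tending to one,
\[
\Lambda_n^{-1}(1-\alpha-\epsilon)\le n\hat\rho_n^{\,r}\le\Lambda_n^{-1}(1-\alpha+\epsilon).
\]
By Proposition~\ref{prop:anti}, $\Lambda_n$ is continuous. Since $\|J_n(F)-\Lambda_n\|_\infty\to0$, the coverage probability is within $\epsilon+o(1)$ of $1-\alpha$.
\end{proof}

Samworth and Johnson (2004) used $d_2(\hat F_n,F)$ as an upper bound for the Mallows distance between the bootstrap and sampling distributions of the normalised mean. That bound depends on the unknown population. The corollary turns it into an asymptotic upper confidence limit that can be computed from the data.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Beare, B. K. and Kaji, T. (2026). A necessary and sufficient condition for convergence in distribution of the quantile process in $L^1(0,1)$. \emph{Bernoulli}, to appear. arXiv:2502.01254.

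Beran, R. (1997). Diagnosing bootstrap success. \emph{Ann. Inst. Statist. Math.} 49, 1--24.

Berthet, P. and Fort, J.-C. (2019). Weak convergence of empirical Wasserstein type distances. arXiv:1911.02389.

Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. \emph{Ann. Statist.} 9, 1196--1217.

Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.} 261, no.~1259.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. \emph{Ann. Statist.} 42, 1787--1818.

Cs\"org\H{o}, M. and Horv\'ath, L. (1993). \emph{Weighted Approximations in Probability and Statistics}. Wiley.

Davydov, Yu. A., Lifshits, M. A. and Smorodina, N. V. (1998). \emph{Local Properties of Distributions of Stochastic Functionals}. American Mathematical Society.

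del Barrio, E., Gin\'e, E. and Matr\'an, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. \emph{Ann. Probab.} 27, 1009--1071.

del Barrio, E., Gin\'e, E. and Utzet, F. (2005). Asymptotics for $L_2$ functionals of the empirical quantile process, with applications to tests of fit based on weighted Wasserstein distances. \emph{Bernoulli} 11, 131--189.

del Barrio, E., Gonz\'alez-Sanz, A., Loubes, J.-M. and Rodr\'iguez-V\'itores, D. (2025). Distributional limit theory for optimal transport. arXiv:2505.19104.

Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53, 281--301.

Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

Gin\'e, E. and Zinn, J. (1989). Necessary conditions for the bootstrap of the mean. \emph{Ann. Statist.} 17, 684--691.

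Gin\'e, E. and Zinn, J. (1990). Bootstrapping general empirical measures. \emph{Ann. Probab.} 18, 851--869.

Mason, D. M. and van Zwet, W. R. (1987). A refinement of the KMT inequality for the uniform empirical process. \emph{Ann. Probab.} 15, 871--884.

Samworth, R. and Johnson, O. (2004). Convergence of the empirical process in Mallows distance, with an application to bootstrap performance. arXiv:math/0406603.

Samworth, R. and Johnson, O. (2005). The empirical process in Mallows distance, with application to goodness-of-fit tests. arXiv:math/0504424.

Sommerfeld, M. and Munk, A. (2018). Inference for empirical Wasserstein distances on finite spaces. \emph{J. R. Stat. Soc. Ser. B} 80, 219--238.

Tameling, C., Sommerfeld, M. and Munk, A. (2019). Empirical optimal transport on countable metric spaces: distributional limits and statistical applications. \emph{Ann. Appl. Probab.} 29, 2744--2781.

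Utev, S. A. (1990). Central limit theorem for dependent random variables. In \emph{Probability Theory and Mathematical Statistics} (Vilnius, 1989), Vol.~II, 519--528.

\endgroup
\end{document}
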